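# Cramér type large deviations for multivariate *L*-statistics and the empirical Wasserstein distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We obtain a Cramér type expansion for the tails of $L$-statistics defined through optimal transport, and of the squared Wasserstein distance $W_2^2(P_n,Q)$ with $Q\ne P$, both centered at their expectations. It is valid in every dimension $d$ and in the whole range $0\le x=o(\sqrt n)$. We assume that the law $P$ of the observations has a smooth positive density on a smooth convex body, and that the optimal map from $P$ to $Q$ is smooth and non-degenerate. Besides the classical term $\kappa x^3/\sqrt n$, the logarithm of the ratio to the normal tail contains a term $\gamma x^2n^{-2/d}$, where $\gamma$ is an explicit multiple of the constant of the random matching problem. Hence the normal approximation holds for $x=o(n^{1/6})$ if $d\le6$, and for $x=o(n^{1/d})$ if $d\ge6$. These zones are exact when $\kappa\ne0$ and $\gamma\neq0$ respectively. We also obtain an Edgeworth expansion and, for $d\ge3$, the second term of the variance.

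## 1. Introduction and main results

Cramér's theorem tells how far into the tails the normal approximation to a sum of independent random variables keeps a small relative error, and what happens beyond that point (see Petrov, 1975). For $L$-statistics of real observations with smooth weights, the same question was studied by Vandemaele and Veraverbeke (1982) and Bentkus and Zitikis (1990); for Edgeworth expansions see Helmers (1982). Trimmed $L$-statistics were treated by Callaert et al. (1982) and Gribkova (2016, 2017). The last two papers rest on an exact representation of the statistic through Winsorized observations, and they consider normalization by both the asymptotic and the exact variance. With enough smoothness, one finds on the line Cramér's zone $x=o(n^{1/6})$.

An $L$-statistic with increasing weights is the value of an optimal assignment of weights to observations. In this form it makes sense in $\mathbb R^d$, where it is known as the maximal correlation functional (Rüschendorf, 2006; Ekeland et al., 2012). Up to a sample mean and a constant factor, it is the squared Wasserstein distance between the sample and the distribution of the weights.

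Its asymptotic normality in all dimensions was proved by del Barrio and Loubes (2019); see also Manole et al. (2024) and the survey by del Barrio et al. (2025). More recent work concerns empirical potentials and related functionals (González-Sanz et al., 2026; Kono, 2026) and limit laws in the degenerate case on the torus (Feng and Mordant, 2026; Feng, 2026). We are not aware of a Cramér type theorem or an Edgeworth expansion for these statistics when $d\ge2$. The difficulty is that the remainder of the linear approximation is a random matching cost of order $n^{-2/d}$. For $d\ge5$ it is larger than the linear term itself.

In this article we find the leading terms of the relative error in every dimension. As in Gribkova (2016), we start from an exact representation. We then replace the usual Slutsky argument by a construction in which all observations are moved along one flow for a random time. This extracts an almost normal variable which is almost independent of the remainder.

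Let $X_1,X_2,\dots$ be i.i.d. random vectors in $\mathbb R^d$ with law $P$, and let $P_n$ be the empirical measure of the first $n$ of them. We write $\mu g=\int g\,d\mu$, and $\Pi(\mu,\nu)$ for the set of couplings of $\mu$ and $\nu$. For a compactly supported probability measure $Q$, put
$$
L_n=\max_{\pi\in\Pi(P_n,Q)}\int\langle y,z\rangle\,\pi(dy,dz).\tag{1.1}
$$
If $d=1$, then $L_n=\int_0^1J(u)F_n^{-1}(u)\,du$, where $J$ and $F_n^{-1}$ are the quantile functions of $Q$ and $P_n$. We study
$$
T_n=P_nw-L_n.\tag{1.2}
$$
The choice $w=0$ gives $-L_n$. The choice $w(y)=\frac12|y|^2+\frac12\int|z|^2dQ$ gives $\frac12W_2^2(P_n,Q)$, where $W_2^2(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\int|y-z|^2d\pi$.

We use three assumptions. "Smooth" means $C^\infty$ up to the boundary.

**(i)** *$P$ has a smooth, strictly positive density $p$ on a compact convex body $\Omega$ with smooth boundary.*

**(ii)** *$Q$ is the law of $\nabla\varphi(X_1)$, where $\varphi$ is smooth on $\Omega$ and its Hessian $A$ is positive definite at every point of $\Omega$.*

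**(iii)** *$w$ is smooth on $\Omega$, and $f=w-\varphi-P(w-\varphi)$ satisfies $\sigma^2:=Pf^2>0$.*

Condition (ii) holds whenever $P$ and $Q$ have smooth positive densities on smooth uniformly convex bodies (Caffarelli, 1996; Urbas, 1997). It excludes discontinuous weights, so trimming is not covered here. Condition (iii) always holds for $L_n$, and for the Wasserstein distance it means that $P\ne Q$.

Let $h$ be the smooth solution, with $Ph=0$, of the linear Neumann problem
$$
-\operatorname{div}(pV)=fp\ \text{ in }\Omega,\qquad V:=A^{-1}\nabla h\ \text{ is tangent to }\partial\Omega.\tag{1.3}
$$
Let $\mathcal U$ be the uniform law on $[0,1]^d$ and $\mathcal U_n$ its empirical measure. Goldman and Trevisan (2021) proved that for $d\ge3$ the limit
$$
c_d=\lim_{n\to\infty}n^{2/d}\,\mathbf EW_2^2(\mathcal U_n,\mathcal U)\tag{1.4}
$$
exists and lies in $(0,\infty)$. Define
$$
\kappa=\frac{Pf^3+3P(fh)}{6\sigma^3},\qquad
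\gamma=\frac{c_d}{2d\,\sigma^2}\int_\Omega(\operatorname{div}V)\,(\det A)^{1/d}\,p^{1-2/d}\,dz,\tag{1.5}
$$
with the convention that $\gamma=0$ for $d\le2$. Finally, set
$$
F_{T_n}(x)=\mathbf P\{\sqrt n\,(T_n-\mathbf ET_n)/\sigma\le x\},\tag{1.6}
$$
$$
m_n(x)=\frac{\kappa(x^2-1)}{\sqrt n}+\frac{\gamma x}{n^{2/d}},\qquad
r_n(x)=\frac{(1+|x|)^3}{\sqrt n}+\frac{(1+|x|)^2}{n^{2/d}}.
$$
We write $\Phi$ and $\phi$ for the standard normal distribution function and density.

**Theorem 1.1.** *Let $d\ge1$ and let (i)–(iii) hold. For every sequence $a_n\to0$, uniformly in $0\le x\le a_n\sqrt n$,*
$$
\begin{aligned}
1-F_{T_n}(x)&=\bigl[1-\Phi(x-m_n(x))\bigr]\exp\{o(r_n(x))\},\\
F_{T_n}(-x)&=\Phi(-x-m_n(-x))\exp\{o(r_n(x))\}.
\end{aligned}\tag{1.7}
$$
*In particular, if $x\to\infty$ and $x=o(\sqrt n)$, then*
$$
\log\frac{1-F_{T_n}(x)}{1-\Phi(x)}=(\kappa+o(1))\frac{x^3}{\sqrt n}+(\gamma+o(1))\frac{x^2}{n^{2/d}},\tag{1.8}
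$$
*and the same holds for $\log[F_{T_n}(-x)/\Phi(-x)]$ with $-\kappa$ in place of $\kappa$.*

The proofs are given in Section 3. The theorem has two immediate consequences.

**Corollary 1.1.** *Under (i)–(iii), the relations*
$$
1-F_{T_n}(x)=[1-\Phi(x)](1+o(1)),\qquad F_{T_n}(-x)=\Phi(-x)(1+o(1))\tag{1.9}
$$
*hold uniformly in $0\le x\le z_n$ if $z_n=o(n^{1/\max(d,6)})$. This condition on $z_n$ is also necessary if $d\le6$ and $\kappa\ne0$, or if $d\ge6$ and $\gamma\ne0$.*

**Corollary 1.2.** *Under (i)–(iii), uniformly in $x\in\mathbb R$,*
$$
F_{T_n}(x)=\Phi(x)-m_n(x)\phi(x)+o(n^{-1/2}+n^{-2/d}).
$$
*In particular, $n^{2/d}\sup_x|F_{T_n}(x)-\Phi(x)|\to|\gamma|/\sqrt{2\pi e}$ for $d\ge5$.*

Thus the critical dimension is four for the absolute error and six for the zone of normal convergence.

**Remark 1.1.** Both constants can be non-zero. Take $T_n=\frac12W_2^2(P_n,Q)$, let $P$ be uniform on the unit ball, and let $\varphi(y)=\frac12|y|^2+y_1+\theta|y|^4$ with $\theta>0$. Then
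$$
\operatorname{div}V=-f=y_1+\theta(|y|^4-P|y|^4),
$$
and $\det A$ is a strictly increasing function of $|y|$. Hence $\gamma>0$ for every $d\ge3$. Further, $Pf^3=O(\theta)$, while $P(fh)\ge\sigma^4/P|\nabla f|^2$ by (1.3) and the Schwarz inequality. Hence $\kappa>0$ for small $\theta$, in every dimension.

Our last result concerns normalization by the exact variance, which removes the new term.

**Theorem 1.2.** *Let (i)–(iii) hold. If $d\ge3$, then*
$$
\frac{\sqrt{\operatorname{Var}(T_n)}}{\sigma/\sqrt n}=1+(\gamma+o(1))\,n^{-2/d}.\tag{1.10}
$$
*For every $d$, if $\sigma/\sqrt n$ is replaced by $\sqrt{\operatorname{Var}(T_n)}$ in (1.6), then (1.7) holds with $\gamma$ replaced by $0$. With this normalization and $d\ge7$, relations (1.9) hold uniformly in $0\le x\le cn^{1/d}$ for each $c>0$.*

## 2. Stochastic approximation for $T_n$

Below, $C$ and $c$ are positive constants not depending on $n$, and
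$$
\delta_n=n^{-2/\max(d,3)}.
$$

Call a smooth function $K$ on $\Omega\times\Omega$ *admissible* if $K(z,z)=0$ and $K(y,z)\ge a|y-z|^2$ for some $a>0$. Its gradient vanishes on the diagonal. Let $A_K(z)$ be its Hessian in the second variable at $(z,z)$. Then
$$
\begin{aligned}
K(y,z)&=\tfrac12\langle A_K(z)(y-z),y-z\rangle+O(|y-z|^3),\\
\nabla_zK(y,z)&=A_K(z)(z-y)+O(|y-z|^2).
\end{aligned}\tag{2.1}
$$
Put $R(K,\mu)=\min_{\pi\in\Pi(\mu,P)}\int K\,d\pi$ and $R_n(K)=R(K,P_n)$. By (ii), the function
$$
B(y,z)=\varphi(y)-\varphi(z)-\langle\nabla\varphi(z),y-z\rangle
$$
is admissible, and $A_B=A$.

**Lemma 2.1.** *With $T=Pw-\int\langle z,\nabla\varphi(z)\rangle\,dP$,*
$$
T_n=T+P_nf+R_n(B).\tag{2.2}
$$

**Proof.** The injective map $\nabla\varphi$ identifies $\Pi(P_n,P)$ with $\Pi(P_n,Q)$. Integrate the identity
$$
\langle y,\nabla\varphi(z)\rangle=\varphi(y)-\varphi(z)+\langle z,\nabla\varphi(z)\rangle-B(y,z)
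$$
and maximize over couplings. $\square$

**Remark 2.1.** Identities of this kind are standard in transport theory (cf. Manole et al., 2024). For $d=1$ and the weight $J=\mathbf 1_{(\alpha,1]}$, the function $\varphi(y)$ is $y$ Winsorized from below at the $\alpha$-quantile. In that case (2.2) is the one-sided form, for the trimmed mean, of Lemma 2.1 in Gribkova (2016).

We need two known estimates. Let $D$ be a convex body or a flat torus, and let $g_0\ge c_0>0$ and $g_1\ge0$ be densities on $D$ of equal mass. Then, by Peyre (2018),
$$
W_2^2(g_0,g_1)\le\frac4{c_0}\|g_1-g_0\|_{-1}^2,\qquad
\|g\|_{-1}=\sup\Bigl\{\int_Dg\psi:\int_D|\nabla\psi|^2\le1\Bigr\}.\tag{2.3}
$$
By the Poincaré inequality, $\|g\|_{-1}\le C\|g\|_{L^2(D)}$ when $\int_Dg=0$.

Next, if a probability measure $\mu$ on a convex body $D$ has density at least $c_0$, its empirical measure satisfies
$$
\mathbf EW_2^2(\mu_n,\mu)\le C(D,c_0)\,\delta_n.\tag{2.4}
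$$
We recall the argument (Ambrosio et al., 2019; Bobkov and Ledoux, 2021), because the dependence of the constant matters. A bi-Lipschitz map onto a cube, followed by random reflections of the coordinates, reduces (2.4) to the torus. There we convolve both measures with the heat kernel and apply (2.3). This gives the bound
$$
C\Bigl(t+n^{-1}\sum_{j\in\mathbb Z^d\setminus\{0\}}|j|^{-2}e^{-t|j|^2}\Bigr),
$$
and we take $t=\delta_n$. In particular, $\mathbf ER_n(K)\le C\delta_n$ for admissible $K$.

Let $K$ be admissible, let $R=R(K,\mu)$, and let $\pi$ be an optimal coupling. By Kantorovich duality (Villani, 2009, Theorem 5.10), there are functions on $\Omega$ such that
$$
u(y)=\min_z[K(y,z)-v(z)],\quad v(z)=\min_y[K(y,z)-u(y)],\quad Pv=0,\quad \mu u=R,
$$
and $u(y)+v(z)=K(y,z)$ for $\pi$-almost all $(y,z)$. Both functions are bounded and Lipschitz, and $v(z)-C|z|^2$ is concave, uniformly in $\mu$. Since $P$ has a density,
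$$
\nabla v(z)=\nabla_zK(y,z)\quad\pi\text{-a.e.},\qquad\text{and hence}\qquad P|\nabla v|^2\le CR.\tag{2.5}
$$
When $\mu=P_n$, we choose $\pi$ measurably; it determines $v$ and $u$.

**Lemma 2.2.** *Put $S=Pv^2+Pu^2+\mu u^2$. Then $S\le CR$, where $C$ depends on $K$ only through $a$ and $\|K\|_{C^2}$. Moreover, for each $\eta>0$ there are a constant $C_\eta$ and smooth functions $e_1,\dots,e_N$ with $Pe_j=0$, not depending on $\mu$, such that*
$$
S\le\eta R+C_\eta\Bigl(R^2+\sum_{j\le N}(\mu e_j)^2\Bigr).\tag{2.6}
$$

**Proof.** We first show that
$$
S\le C(Pv^2+R\|v\|_\infty).\tag{2.7}
$$
Taking $z=y$ in the definition of $u$ gives $u\le-v$. Thus $K(y,z)=u(y)+v(z)\le2\|v\|_\infty$ $\pi$-a.e., and
$$
\mu u^2=\int(K(y,z)-v(z))^2d\pi\le2Pv^2+4R\|v\|_\infty.
$$

To bound $u$ from below, write $-u(y)=v(z)-K(y,z)$ for a suitable $z$, and put $r=|y-z|$. If $r=0$, then $u(y)=-v(y)$. Otherwise, for $z'\in\Omega$ with $|z'-z|\le\theta r$, semiconcavity gives
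$$
v(z)\le2v\bigl(\tfrac{z+z'}2\bigr)-v(z')+C\theta^2r^2.
$$
Choose $\theta\le1$ with $C\theta^2\le a$, so that the last term is at most $K(y,z)$. Average over $z'$, which ranges over a set of volume at least $cr^d$. Both $z'$ and $(z+z')/2$ lie within distance $2r$ of $y$. Hence $|u|\le|v|+C\mathcal Mv$, where $\mathcal Mv$ is the Hardy–Littlewood maximal function of $v\mathbf 1_\Omega$. The maximal inequality gives $Pu^2\le CPv^2$, and (2.7) follows.

By (2.5) and the Poincaré inequality, $Pv^2\le CR$. This proves the first claim. Since $v$ is Lipschitz, we also have $\|v\|_\infty^{d+2}\le CPv^2\le CR$, so that $R\|v\|_\infty\le\eta R+C_\eta R^2$.

It remains to bound $Pv^2$ as in (2.6). Let $1,e_1,e_2,\dots$ be the $L^2(P)$-orthonormal eigenfunctions of $-p^{-1}\operatorname{div}(pA_K^{-1}\nabla\,\cdot\,)$ with the conormal boundary condition. They are smooth, and the non-zero eigenvalues $\nu_1\le\nu_2\le\cdots$ tend to infinity. By (2.1), (2.5) and Taylor's formula, for each fixed $j$,
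$$
\nu_jP(ve_j)=P\langle A_K^{-1}\nabla v,\nabla e_j\rangle=\int\langle z-y,\nabla e_j(z)\rangle\,d\pi+O(R)=-\mu e_j+O(R).
$$
Also $\sum_{j>N}(P(ve_j))^2\le CR/\nu_{N+1}$ by (2.5). It suffices to take $N$ large. $\square$

**Lemma 2.3.** *Let $K$ be admissible, $Y=nR_n(K)$ and $\Lambda(\lambda)=\log\mathbf Ee^{\lambda(Y-\mathbf EY)}$.*

*(a) For $|\lambda|\le c$ we have $\Lambda(\lambda)\le C\lambda^2n\delta_n$. The constants depend on $K$ only through $a$ and $\|K\|_{C^2}$.*

*(b) If $\lambda_n\downarrow0$, then $\Lambda(\lambda)=o(\lambda^2n\delta_n)$ uniformly in $|\lambda|\le\lambda_n$. Moreover, $n\operatorname{Var}R_n(K)$, $\mathbf ER_n(K)^2$ and $\mathbf EPv^2$ are $o(\delta_n)$.*

**Proof.** Let $Y^{(i)}$ be obtained by replacing $X_i$ with an independent copy $X_i'$. By duality, $Y-Y^{(i)}\le u(X_i)-u(X_i')\le C$. The symmetrized modified logarithmic Sobolev inequality (Boucheron et al., 2013, Theorem 6.15) states that, for all real $\lambda$,
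$$
\operatorname{Ent}(e^{\lambda Y})\le\sum_i\mathbf E\bigl[e^{\lambda Y}\Psi(-\lambda(Y-Y^{(i)})_+)\bigr],\qquad\Psi(t)=t(e^t-1).
$$
Let $\mathbf E_\lambda$ denote expectation under the law with density proportional to $e^{\lambda Y}$. The relative entropy of this law is $H(\lambda)=\lambda\Lambda'(\lambda)-\Lambda(\lambda)$. For $|\lambda|\le1$ we obtain
$$
(\Lambda(\lambda)/\lambda)'=H(\lambda)/\lambda^2\le Cn\,\mathbf E_\lambda S.\tag{2.8}
$$

By Lemma 2.2 the right side is at most $C(\mathbf EY+\Lambda'(\lambda))$. For $\lambda>0$, integration gives $\Lambda\le C\lambda^2\mathbf EY+C\lambda\Lambda$. For $\lambda<0$ we have $\Lambda'\le0$, and so $\Lambda\le C\lambda^2\mathbf EY$. This proves (a).

Now let $|\lambda|\le\lambda_n$. By convexity and (a), $H(\lambda)\le\Lambda(2\lambda)=o(n\delta_n)$. Note also that $n\delta_n\to\infty$. We apply the entropy inequality $\mathbf E_\lambda\zeta\le H(\lambda)+\log\mathbf Ee^\zeta$ twice.

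With $\zeta=cn(P_ne_j)^2$, Hoeffding's inequality gives $\mathbf E_\lambda(P_ne_j)^2=o(\delta_n)$ for each $j$. With $\zeta=s|Y-\mathbf EY|$ and small fixed $s>0$, part (a) gives
$$
\mathbf E_\lambda|R_n-\mathbf ER_n|\le Cs\delta_n+o(\delta_n),\qquad R_n=R_n(K).
$$
As $s$ is arbitrary, the left side is $o(\delta_n)$. Hence $\mathbf E_\lambda R_n\le C\delta_n$. Since $R_n$ is bounded, $R_n^2\le(\mathbf ER_n)^2+C|R_n-\mathbf ER_n|$, and therefore $\mathbf E_\lambda R_n^2=o(\delta_n)$.

Now (2.6), with $\eta$ arbitrary, yields $\mathbf E_\lambda S=o(\delta_n)$ uniformly in $|\lambda|\le\lambda_n$. Integrating (2.8) proves the bound on $\Lambda$. The remaining claims follow by taking $\lambda=0$ and using $\operatorname{Var}Y=\Lambda''(0)$. $\square$

**Lemma 2.4.** *If $d\ge3$ and $K$ is admissible, then*
$$
\delta_n^{-1}\,\mathbf ER_n(K)\to I(K):=\frac{c_d}2\int_\Omega(\det A_K)^{1/d}p^{1-2/d}\,dz.
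$$

**Proof.** Fix a small $s>0$. Cut $\Omega$ by a grid into cells of diameter at most $s$, and freeze $A_K$ at one point of each cell. Fill most of each cell with disjoint open parallelepipeds which are cubes for the Euclidean norm defined by the frozen matrix. We obtain a finite family of sets $D$ with $\sum_DP(D)\ge1-s$.

For each $D$, let $A_D$ be its frozen matrix and put $K_D(y,z)=\frac12\langle A_D(y-z),y-z\rangle$. Then $K=(1+O(s))K_D$ on $D\times D$. Let $\mathcal W_D$ be the optimal transport cost for $K_D$, let $P^D=P(\cdot\,|D)$, and let $I_D$ be the part of the integral $I(K)$ over $D$.

After an affine map of $D$ onto the unit cube, the density of $P^D$ is within $O(s)$ of $1$ in the $C^1$ norm. The Knothe map, built from its successive conditional distribution functions, takes it to the uniform law and is $(1+O(s))$-bi-Lipschitz. The volume of $D$ in the frozen norm is $|D|(\det A_D)^{1/2}$. Therefore (1.4) gives
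$$
\mathbf E\Bigl[\frac Nn\,\mathcal W_D(P^D_N,P^D)\Bigr]=(1+O(s)+o(1))\,I_D\,\delta_n\tag{2.9}
$$
whenever the sample size $N$ is binomial with parameters $n$ and $(1+O(s))P(D)$. The constants in $O(s)$ do not depend on $D$.

*Upper bound.* Write $P=(1-s)\sum_DP(D)P^D+m_0P^0$. Then $m_0\le2s$ and $P^0\ge P/2$. Generate the sample from this mixture, and let $\widetilde P$ be the mixture of the same components with the observed frequencies. Transport $P_n$ to $\widetilde P$ component by component. By (2.9) and (2.4), the expected $K$-cost is at most
$$
(I(K)+Cs^{1-2/d}+o(1))\,\delta_n.
$$
By (2.3), $\mathbf EW_2^2(\widetilde P,P)=O(1/n)=o(\delta_n)$. Glue the two couplings and use
$$
K(y,z)\le K(y,z')+C|y-z'||z-z'|+C|z-z'|^2.
$$
By the Schwarz inequality, the second transport adds $o(\delta_n)$ to the expected cost. Let $n\to\infty$ and then $s\to0$.

*Lower bound.* Let $\pi$ be optimal for $R_n=R_n(K)$. Fix $D$ and $\eta\in(0,1/2)$. Choose a smooth $\chi$ with compact support in $D$ such that $0\le\chi\le1-\eta$ and $\bar\chi=\mathbf 1_D-\chi$ satisfies $P\bar\chi\le2\eta P(D)$. We transport the two parts of $P_n|_D=\bar\chi P_n+\chi P_n$ separately.

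The probability measure $\bar P=\bar\chi P/P\bar\chi$ dominates $P^D/2$. Keeping each $X_i$ with probability $\bar\chi(X_i)$ produces a sample from $\bar P$ of binomial size. By (2.4) and the joint convexity of $\mathcal W_D$,
$$
\mathbf E\,\mathcal W_D\bigl(\bar\chi P_n,(P_n\bar\chi)\bar P\bigr)\le C_D\,\eta^{1-2/d}\delta_n,
$$
where $C_D$ does not depend on $\eta$.

We transport $\chi P_n$ by $\chi(y)\pi(dy,dz)$, with one change. The mass sent from $y$ to points outside $D$ is spread uniformly over a ball centered at $y$ instead. The radius is fixed, and so small that the ball lies in $D$ and the new $K_D$-cost of this mass is below its old $K$-cost. The redirected mass is $O(R_n)$, and the whole $K_D$-cost is at most $(1+Cs)\int\mathbf 1_D(y)K\,d\pi$. The target has density $\chi p+g_1+g_2$ on $D$, where
$$
g_1(z)=p(z)\int(\chi(y)-\chi(z))\,\pi(dy\,|\,z),\qquad0\le g_2\le CR_n.
$$
Here and in the rest of this argument, constants may depend on $D$ and $\chi$. Clearly $\|g_1\|_{L^2(D)}^2\le CR_n$. For smooth $\psi$, Taylor's formula, (2.1), (2.5) and integration by parts give
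$$
\int_Dg_1\psi=\int\psi(z)\langle\nabla\chi(z),y-z\rangle\,d\pi+O(R_n)=\int_Dv\operatorname{div}(p\psi A_K^{-1}\nabla\chi)+O(R_n).
$$

Write the density of the sum of the two targets as $\vartheta p+g$, where $\vartheta=P_n(D)/P(D)$. Then $\int_Dg=0$ and $\mathbf E\|g-g_1-g_2\|_{L^2(D)}^2=O(1/n)$. By Lemma 2.3(b),
$$
\mathbf E\|g\|_{L^2(D)}^2=O(\delta_n),\qquad\mathbf E\Bigl(\int_Dg\psi\Bigr)^2=o(\delta_n)\quad\text{for each smooth }\psi.
$$
Expand $g$ in the cosine basis of $D$. The second bound controls any fixed number of coefficients, and the first controls the contribution of the others to $\|g\|_{-1}^2$. Hence $\mathbf E\|g\|_{-1}^2=o(\delta_n)$. As $\mathbf P\{\vartheta<1/2\}$ is exponentially small, (2.3) gives $\mathbf E\,\mathcal W_D(\vartheta p+g,\vartheta p)=o(\delta_n)$.

The triangle inequality for $\mathcal W_D^{1/2}$ now yields
$$
\mathbf E\,\mathcal W_D\bigl(P_n|_D,P_n(D)P^D\bigr)\le(1+Cs)\,\mathbf E\int\mathbf 1_D(y)K\,d\pi+\bigl(C_D\eta^{1-2/d}+o(1)\bigr)\delta_n,
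$$
where the constant in $1+Cs$ depends only on $K$. The left side is given by (2.9). Sum over $D$, and let $n\to\infty$, $\eta\to0$ and $s\to0$, in this order. $\square$

Since $V$ is tangent to $\partial\Omega$, it generates a flow $(\Theta_t)_{t\in\mathbb R}$ of diffeomorphisms of $\Omega$. Write $\dot g=\langle V,\nabla g\rangle$, and put
$$
G(y,z)=\langle V(y),\nabla\varphi(y)-\nabla\varphi(z)\rangle-h(y)+h(z).
$$
The next lemma describes how the remainder in (2.2) changes along this flow.

**Lemma 2.5.** *For small $|t|$, the costs $B+tG$ are admissible with a common constant $a$. Uniformly in $\mu$,*
$$
R(B,\mu\circ\Theta_t^{-1})=R(B+tG,\mu)+t\,\mu h+\frac{t^2}2\,\mu\dot h+O\bigl(|t|^{3/2}(R(B,\mu)+|t|)\bigr).\tag{2.10}
$$
*If $d\ge3$, the derivative of $I(B+tG)$ at $t=0$ equals $\sigma^2\gamma$.*

**Proof.** We have $G(z,z)=0$. Since $\nabla h=AV$, we also have $\nabla_zG(y,z)=A(z)(V(z)-V(y))$. Hence $|G|\le C|y-z|^2$ and $|\nabla G|\le C|y-z|$. So $B+tG$ is admissible for small $|t|$, and $A_{B+tG}=A(\mathrm{Id}+t\,\mathrm DV)$, where $\mathrm DV$ is the Jacobian matrix of $V$. Differentiating the determinant gives the last claim.

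By the definition of $G$,
$$
\frac d{dt}B(\Theta_ty,z)=h(\Theta_ty)-h(z)+G(\Theta_ty,z).
$$
Integration gives
$$
B(\Theta_ty,z)=(B+tG)(y,z)+t(h(y)-h(z))+\frac{t^2}2\dot h(y)+O(t^2|y-z|+|t|^3).
$$
The error is at most $C|t|^{3/2}\bigl((B+tG)(y,z)+|t|\bigr)$. Integrate with respect to $\pi\in\Pi(\mu,P)$, use $Ph=0$, and minimize over $\pi$. $\square$

**Remark 2.2.** Several ingredients have predecessors. Bounding the fluctuations of the remainder through the empirical potential is the idea of del Barrio and Loubes (2019). Fast rates for empirical potentials were obtained by González-Sanz et al. (2026); Lemma 2.2 is a deterministic estimate in that spirit, suited to exponential moments. For the Euclidean cost, the limit in Lemma 2.4 is due to Huesmann et al. (2024). We proved it for variable costs because we have to differentiate it with respect to the cost. The conditioning along a flow used below is related to the stratification method of Davydov et al. (1998) and to the group moves of Liu and Sabatti (2000).

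## 3. Proofs

Dividing $w$ and $\varphi$ by $\sigma$, and rescaling $Q$ accordingly, does not change $\kappa$, $\gamma$ or $F_{T_n}$. So we assume that $\sigma=1$. By (1.3), $P\dot g=P(fg)$ for smooth $g$. Therefore
$$
P\dot f=1,\qquad\beta:=P\ddot f=\tfrac12Pf^3,\qquad\rho:=P\dot h=P(fh),\qquad\kappa=\frac\beta3+\frac\rho2.
$$
Put
$$
\xi_1=\sqrt n\,P_nf,\quad\xi_2=\sqrt n\,(P_n\dot f-1),\quad\xi_3=\sqrt n\,P_nh,\quad D_n=\sqrt n\,(R_n(B)-\mathbf ER_n(B)).
$$

Let $\Theta_t$ act coordinatewise on $\mathbf X=(X_1,\dots,X_n)$. For $\mathbf y\in\Omega^n$, set
$$
U(\mathbf y,t)=\int_0^t\sum_{i=1}^nf(\Theta_{t'}y_i)\,dt'.
$$
By Liouville's formula and (1.3), the derivative of $\log[p(\Theta_ty)\det\mathrm D\Theta_t(y)]$ in $t$ is $-f(\Theta_ty)$. A change of variables gives, for measurable $g\ge0$,
$$
\mathbf Eg(\mathbf X)=\mathbf E\bigl[g(\Theta_t\mathbf X)\,e^{-U(\mathbf X,t)}\bigr].\tag{3.1}
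$$

**Proof of Theorem 1.1.** It suffices to consider an arbitrary real sequence $x=x_n=o(\sqrt n)$, and to estimate $1-F_{T_n}(x)$ when $x\ge0$ and $F_{T_n}(x)$ when $x\le0$. Set
$$
\bar x=1+|x|,\quad\varepsilon=\frac{\bar x}{\sqrt n}+\delta_n,\quad r=\bar x^2\varepsilon,\quad\ell=\bar x+\log n,\quad\bar\varepsilon=\frac\ell{\sqrt n}+\delta_n.
$$
Then $r$ has the same order as $r_n(x)$, and $\gamma n^{-2/d}=\gamma\delta_n$. Considering the cases $\bar x\ge\log n$ and $\bar x<\log n$ separately, we find that
$$
\ell\,\bar\varepsilon^{3/2}=o(\bar x\varepsilon),\qquad\bar\varepsilon^{3/2}=o(\varepsilon),\qquad\ell^4/n=o(r).\tag{3.2}
$$

*Step 1: a good event.* Choose $\theta_n\downarrow0$ so slowly that $\theta_n\ge\sqrt{\bar\varepsilon}$, $\ \bar\varepsilon^{3/2}/\theta_n=o(\varepsilon)$, and
$$
\frac{\mathbf ER_n(B\pm\theta_nG)-\mathbf ER_n(B)}{\pm\theta_n}=\gamma\delta_n+o(\varepsilon).
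$$
For $d\ge3$ this is possible by Lemmas 2.4 and 2.5 and a diagonal argument. For $d\le2$ the quotient is $O(\delta_n)=o(\varepsilon)$, because $|G|\le CB$.

Let $\mathcal E$ be the event on which
$$
\begin{aligned}
|(P_n-P)g|&\le C_1\ell/\sqrt n&&\text{for }g=f,\ \dot f,\ \ddot f,\ h,\ \dot h,\\
|R_n(K)-\mathbf ER_n(K)|&\le C_1\ell\sqrt{\bar\varepsilon/n}&&\text{for }K=B,\ B\pm\theta_nG.
\end{aligned}
$$
For a large constant $C_1$, Hoeffding's inequality and Lemma 2.3(a) give $\mathbf P(\mathcal E^c)\le Ce^{-\ell^2}$. All $O$ and $o$ terms on $\mathcal E$ below have non-random bounds, uniform in the time variable.

On $\mathcal E$ we have $R_n(B)\le C\bar\varepsilon$. The function $t\mapsto R_n(B+tG)$ is concave, so its difference quotients at zero are monotone. Since $\ell\sqrt{\bar\varepsilon/n}\le\bar\varepsilon^{3/2}$, it follows that on $\mathcal E$
$$
R_n(B+tG)-R_n(B)=t\,(\gamma\delta_n+o(\varepsilon)),\qquad|t|\le\theta_n.\tag{3.3}
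$$

Put $M=C_1+3$ and $t=s/\sqrt n$. On $\mathcal E$, for $|s|\le2M\ell$, Taylor's formula gives
$$
\sqrt n\,P_n(f\circ\Theta_t)=\xi_1+s+n^{-1/2}\bigl(\xi_2s+\beta s^2/2\bigr)+O(\ell^3/n).\tag{3.4}
$$
Integrating in $s$, we get
$$
U(\mathbf X,t)=\xi_1s+s^2/2+n^{-1/2}\bigl(\xi_2s^2/2+\beta s^3/6\bigr)+O(\ell^4/n).\tag{3.5}
$$

*Step 2: moving the sample for a random time.* Let $t_0=M\ell/\sqrt n$ and $N(\mathbf y)=\int_{-t_0}^{t_0}e^{-U(\mathbf y,t)}dt$. Given $\mathbf X$, let $\tau$ have density $e^{-U(\mathbf X,t)}/N(\mathbf X)$ on $[-t_0,t_0]$. Put $\mathbf X^*=\Theta_\tau\mathbf X$. By (3.1), the law of $\mathbf X^*$ has density
$$
\omega(\mathbf y)=\int_{-t_0}^{t_0}\frac{dt}{N(\Theta_t\mathbf y)}
$$
with respect to the law of $\mathbf X$. Since
$$
N(\Theta_t\mathbf y)=e^{U(\mathbf y,t)}\int_{t-t_0}^{t+t_0}e^{-U(\mathbf y,t')}dt',
$$
we have
$$
\omega(\mathbf y)\ge\int_{-t_0}^{t_0}e^{-U(\mathbf y,t)}dt\Big/\int_{-2t_0}^{2t_0}e^{-U(\mathbf y,t)}dt.
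$$
On $\mathcal E$, (3.5) shows that $U=\frac12(s+\xi_1)^2-\frac12\xi_1^2+o(\ell^2)$, with $|\xi_1|\le(M-3)\ell$. So $\omega\ge1-e^{-\ell^2}$ there, for large $n$. The total variation distance between the laws of $\mathbf X^*$ and $\mathbf X$ is $\mathbf E(1-\omega(\mathbf X))_+\le Ce^{-\ell^2}$. Thus $S^*=\sqrt n\,(T_n(\mathbf X^*)-\mathbf ET_n)$ satisfies
$$
|\mathbf P\{S^*\le x\}-F_{T_n}(x)|\le Ce^{-\ell^2}.\tag{3.6}
$$

*Step 3: the normal variable.* Fix $\mathbf X\in\mathcal E$. For $|s|\le M\ell$, put $\hat s=s+\xi_1$ and
$$
z=\hat s+n^{-1/2}\bigl(q(\hat s)+\beta/3\bigr),\qquad q(\hat s)=\xi_2\Bigl(\frac{\hat s}2-\xi_1\Bigr)+\frac\beta6\bigl(\hat s^2-3\hat s\xi_1+3\xi_1^2\bigr).
$$
For large $n$, the map $s\mapsto z$ is increasing and its range contains $[-2\ell,2\ell]$. Up to additive terms that do not depend on $s$,
$$
U=\frac{\hat s^2}2+\frac{\hat s\,q(\hat s)}{\sqrt n}+O(\ell^4/n),\qquad\log\frac{dz}{ds}=\frac{\beta\hat s}{3\sqrt n}+O(\ell^2/n).
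$$
The sum of these two expressions is $z^2/2+O(\ell^4/n)$. Let $Z$ be the value of $z$ at $s=\sqrt n\,\tau$. By (3.2), given $\mathbf X\in\mathcal E$,
$$
Z\ \text{ has density }\ \phi(z)e^{o(r)}\ \text{ on an interval containing }[-2\ell,2\ell],\tag{3.7}
$$
and it has no mass outside that interval.

*Step 4: the statistic as a function of $Z$.* Combine (2.2), (2.10), (3.3) and (3.4). On $\mathcal E$, with $s=\sqrt n\,\tau$,
$$
S^*=\hat s+D_n+\frac{(\xi_2+\xi_3)s+(\beta+\rho)s^2/2}{\sqrt n}+\gamma\delta_ns+o(\varepsilon)|s|+O(\ell\bar\varepsilon^{3/2}).
$$
Substitute $\hat s=Z-n^{-1/2}(q(\hat s)+\beta/3)$ for the first term. In all other terms, write $s=\hat s-\xi_1$ and replace $\hat s$ by $Z$. This replacement costs $O(\ell\bar\varepsilon^2)$. Collecting powers of $Z$ and using (3.2), we obtain
$$
S^*=Z+m_n(Z)+\Delta(Z)+o(\varepsilon)(\bar x+|Z|+|\xi_1|),\tag{3.8}
$$
where
$$
\Delta(z)=D_n-\gamma\delta_n\xi_1+\frac z{\sqrt n}\Bigl[\frac{\xi_2}2+\xi_3-\Bigl(\frac\beta2+\rho\Bigr)\xi_1\Bigr]+\frac1{\sqrt n}\Bigl[\frac\rho2(\xi_1^2+1)-\xi_1\xi_3\Bigr].
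$$
For fixed $z$, each of the four terms of $\Delta(z)$ is a function of $\mathbf X$ with mean zero.

On $\mathcal E$, the derivative of $m_n+\Delta$ is $O(\bar\varepsilon)$ on the range of $Z$, and $|m_n(x)+\Delta(x)|\le C\ell\sqrt{\bar\varepsilon}$. Put $x'=x-m_n(x)$. Then (3.8) and (3.2) give
$$
S^*-x=(Z-x'+\Delta(x))(1+o(1))+o(\varepsilon)(\bar x+|\xi_1|).
$$
Hence there is a non-random positive sequence $\iota_n\to0$ such that, with $\Delta^\pm=\Delta(x)\pm\iota_n\varepsilon(\bar x+|\xi_1|)$,
$$
\{Z>x'-\Delta^-\}\subset\{S^*>x\}\subset\{Z>x'-\Delta^+\}\quad\text{on }\mathcal E.\tag{3.9}
$$

*Step 5: averaging over the sample.* Let $\Delta$ denote either $\Delta^+$ or $\Delta^-$. We claim that
$$
\mathbf E\Delta^2=o(r),\qquad\log\mathbf Ee^{k\bar x\Delta}\le o(r)\quad\text{for each fixed }k\in\mathbb R.\tag{3.10}
$$
The first bound holds because $\mathbf ED_n^2=o(\delta_n)$ by Lemma 2.3(b), while the other terms have second moments $O(\bar x^2\varepsilon^2)$. By Hölder's inequality, it suffices to check the second bound term by term.

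- The term $D_n$ contributes $o(\bar x^2\delta_n)$, by Lemma 2.3(b) with $\lambda=k\bar x/\sqrt n$.
- The terms linear in the $\xi_j$ have coefficients $O(\varepsilon)$. They contribute $O(\bar x^2\varepsilon^2)$ by Hoeffding's lemma.
- The last bracket in $\Delta(x)$ is centered and has a uniformly bounded exponential moment. It contributes $O(\bar x^2/n)$.
- The term $\iota_n\varepsilon(\bar x+|\xi_1|)$ contributes $O(\iota_nr)$.

This proves (3.10).

Write $\bar\Phi=1-\Phi$. The second derivative of $\log\bar\Phi$ lies in $[-1,0]$. So, with $b=\phi(x')/\bar\Phi(x')\in(0,2\bar x]$,
$$
e^{b\Delta-\Delta^2/2}\le\bar\Phi(x'-\Delta)/\bar\Phi(x')\le e^{b\Delta}.
$$
By (3.10) and Jensen's inequality, $\mathbf Ee^{b\Delta}\le e^{o(r)}$ and $b|\mathbf E\Delta|=o(r)$. Applying Jensen's inequality to the lower bound as well, we find that
$$
\mathbf E\bar\Phi(x'-\Delta^\pm)=\bar\Phi(x')\,e^{o(r)}.
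$$
Together with (3.6), (3.7) and (3.9), this gives
$$
1-F_{T_n}(x)=\bar\Phi(x')\,e^{o(r)}+O(e^{r-\ell^2}).
$$
Now $r=o(\bar x^2)$, $\ x'=x+o(\bar x)$ and $\ell^2\ge\bar x^2+\log^2n$. So the ratio of the last term to the first is $O(1/n)=o(r)$. This proves the first relation in (1.7). Taking complements in (3.9) and using $\Phi$ in place of $\bar\Phi$ proves the second.

Finally, $m_n(x)=O(\bar x\varepsilon)$. Hence, for $x\ge0$,
$$
\log\frac{\bar\Phi(x-m_n(x))}{\bar\Phi(x)}=m_n(x)\frac{\phi(x)}{\bar\Phi(x)}+o(r).\tag{3.11}
$$
Since $\phi(x)/\bar\Phi(x)\sim x$ as $x\to\infty$, relation (1.8) follows. The left tail is handled in the same way. $\square$

**Proof of Corollaries 1.1 and 1.2.** By (1.7) and (3.11), the logarithms of both tail ratios are $O(r_n(x))$. This tends to zero for $x=o(n^{1/\max(d,6)})$.

Conversely, suppose that $z_n$ is not of this order. Then, along a subsequence, $[0,z_n]$ contains $x=cn^{1/\max(d,6)}$ for some $c>0$. At this point the two logarithms tend to $\pm\kappa c^3$ if $d<6$, to $\pm\kappa c^3+\gamma c^2$ if $d=6$, and to $\gamma c^2$ if $d>6$. Under the stated conditions at least one limit is non-zero. This proves Corollary 1.1.

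For $|x|\le\log n$, Corollary 1.2 follows from (1.7) by Taylor's formula. For larger $|x|$, the tails of $F_{T_n}$ are $o(1/n)$ by monotonicity, and so are the normal tails and $m_n(x)\phi(x)$. $\square$

**Proof of Theorem 1.2.** By (2.2) and Lemma 2.3(b),
$$
n\operatorname{Var}(T_n)=\mathbf E(\xi_1+D_n)^2=1+2\,\mathbf E\xi_1D_n+o(\delta_n).
$$
By (3.1),
$$
\mathbf ER(B,P_n\circ\Theta_t^{-1})=\mathbf E\bigl[R_n(B)\,e^{-U(\mathbf X,-t)}\bigr].
$$
The derivative of the right side at $t=0$ is $\mathbf E[R_n(B)\sum_if(X_i)]=\mathbf E\xi_1D_n$. By (2.10), the left side equals $\mathbf ER_n(B+tG)+O(|t|^{3/2})$. So $\mathbf E\xi_1D_n$ is the derivative at zero of the concave function $t\mapsto\mathbf ER_n(B+tG)$.

Let $d\ge3$. By Lemma 2.4, these functions divided by $\delta_n$ converge near zero to $I(B+tG)$. When concave functions converge pointwise to a differentiable limit, their derivatives converge too. Lemma 2.5 therefore gives $\mathbf E\xi_1D_n=(\gamma+o(1))\delta_n$, which proves (1.10). For $d\le2$, the derivative is $O(\delta_n)=o(n^{-1/2})$, because $|G|\le CB$.

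Thus, in every dimension,
$$
s_n:=\sqrt{n\operatorname{Var}(T_n)}=1+\gamma\delta_n+o(n^{-1/2}+\delta_n).
$$
It follows that, for $x=o(\sqrt n)$,
$$
s_nx-m_n(s_nx)=x-\kappa(x^2-1)/\sqrt n+o(\bar x\varepsilon).
$$
A shift of the argument by $o(\bar x\varepsilon)$ changes the logarithm of either normal tail by $o(r)$. Applying Theorem 1.1 at the point $s_nx$ therefore gives (1.7) with $\gamma$ replaced by $0$.

If $d\ge7$ and $0\le x\le cn^{1/d}$, then $r_n(x)=O(1)$ and $(1+x)^3/\sqrt n\to0$. Relations (1.9) follow. $\square$

## References

Ambrosio, L., Stra, F., and Trevisan, D. (2019). A PDE approach to a 2-dimensional matching problem. *Probab. Theory Related Fields*, 173:433–477.

del Barrio, E., González-Sanz, A., Loubes, J.-M., and Rodríguez-Vítores, D. (2025). Distributional limit theory for optimal transport. arXiv:2505.19104.

del Barrio, E. and Loubes, J.-M. (2019). Central limit theorems for empirical transportation cost in general dimension. *Ann. Probab.*, 47:926–951.

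Bentkus, V. and Zitikis, R. (1990). Probabilities of large deviations for L-statistics. *Lithuanian Math. J.*, 30:215–222.

Bobkov, S. G. and Ledoux, M. (2021). A simple Fourier analytic proof of the AKT optimal matching theorem. *Ann. Appl. Probab.*, 31:2567–2584.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration inequalities*. Oxford Univ. Press, Oxford.

Caffarelli, L. A. (1996). Boundary regularity of maps with convex potentials II. *Ann. of Math.*, 144:453–496.

Callaert, H., Vandemaele, M., and Veraverbeke, N. (1982). A Cramér type large deviation theorem for trimmed linear combinations of order statistics. *Comm. Statist. Theory Methods*, 11:2689–2698.

Davydov, Yu. A., Lifshits, M. A., and Smorodina, N. V. (1998). *Local properties of distributions of stochastic functionals*. Amer. Math. Soc., Providence.

Ekeland, I., Galichon, A., and Henry, M. (2012). Comonotonic measures of multivariate risks. *Math. Finance*, 22:109–132.

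Feng, S. (2026). Fluctuations of the quadratic matching cost on the flat torus: dimensions five and higher. arXiv:2610.14304.

Feng, S. and Mordant, G. (2026). Fluctuations of the quadratic matching cost on the flat torus: dimensions two, three and four. arXiv:2609.26597.

Goldman, M. and Trevisan, D. (2021). Convergence of asymptotic costs for random Euclidean matching problems. *Probab. Math. Phys.*, 2:341–362.

González-Sanz, A., Mordant, G., and Sheng, S. (2026). Empirical optimal transport potentials: fast rates and a functional central limit theorem. arXiv:2608.00649.

Gribkova, N. (2016). Cramér type moderate deviations for trimmed L-statistics. arXiv:1608.05015.

Gribkova, N. (2017). Cramér type large deviations for trimmed L-statistics. *Probab. Math. Statist.*, 37:101–118.

Helmers, R. (1982). *Edgeworth expansions for linear combinations of order statistics*. Mathematisch Centrum, Amsterdam.

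Huesmann, M., Goldman, M., and Trevisan, D. (2024). Asymptotics for random quadratic transportation costs. Preprint.

Kono, H. (2026). Central limit theorems for optimal transport functionals. arXiv:2610.27857.

Liu, J. S. and Sabatti, C. (2000). Generalised Gibbs sampler and multigrid Monte Carlo for Bayesian computation. *Biometrika*, 87:353–369.

Manole, T., Balakrishnan, S., Niles-Weed, J., and Wasserman, L. (2024). Plugin estimation of smooth optimal transport maps. *Ann. Statist.*, 52:966–998.

Petrov, V. V. (1975). *Sums of independent random variables*. Springer, New York.

Peyre, R. (2018). Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM Control Optim. Calc. Var.*, 24:1489–1501.

Rüschendorf, L. (2006). Law invariant convex risk measures for portfolio vectors. *Statist. Decisions*, 24:97–108.

Urbas, J. (1997). On the second boundary value problem for equations of Monge–Ampère type. *J. Reine Angew. Math.*, 487:115–124.

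Vandemaele, M. and Veraverbeke, N. (1982). Cramér type large deviations for linear combinations of order statistics. *Ann. Probab.*, 10:423–434.

Villani, C. (2009). *Optimal transport: old and new*. Springer, Berlin.
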